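\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\CC}{\ensuremath{\mathbf{(CC)}}}
\newcommand{\CP}{\ensuremath{\mathbf{(CP)}_T}}
\newcommand{\DC}{\ensuremath{\mathbf{(DC)}_T}}
\newcommand{\DP}{\ensuremath{\mathbf{(DP)}_T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dbar}{\overline{\mathbb{D}}}

\title{Sampled and periodic stabilizability do not imply\\ static stabilizability in $L^p(0,1)$, $1\le p<\infty$, $p\neq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

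\begin{document}
\maketitle

\begin{abstract}
For linear systems in Hilbert spaces with a bounded control operator, Liu, Wang and Yu showed that stabilizability with discrete observation, or with a time-periodic feedback law, implies the usual stabilizability by a constant bounded law. We show that this depends on Hilbert space geometry. On $L^p(0,1)$, for each $1\le p<\infty$ with $p\ne2$, we construct a bounded operator $V$ with the following property. For $a,c,T>0$, the system $y'=(cV-aI)y+V^2u$ is stabilizable in the usual sense exactly when $c<2a$. It is stabilizable by a $T$-periodic law, with either observation mode, exactly when $cT<2\sinh(aT)$. It is stabilizable by a constant law with sampling period $T$ exactly when $cT<2\sinh(aT)$ and $(c^2-a^2)T^2<4\pi^2$. Thus, for constant laws, slow sampling can succeed where fast sampling and continuous observation both fail. We also prove that a Banach space $X$ is isomorphic to a Hilbert space if and only if the implications of Liu, Wang and Yu hold on all closed subspaces of $\ell^2(X)$. Finally, with the help of a space of Tarbard, we show that only the elementary implications between the four types of stabilizability hold in all real Banach spaces.
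\end{abstract}

{\bf Keywords.} stabilizability, discrete observation, periodic feedback, Banach spaces, Schwarz lemma, operator ideals
\vskip 5pt
{\bf AMS subject classifications.} 93D15, 93C57, 93C25, 46C15, 47L20

\section{Introduction}

\subsection{Notation}
Let $\N:=\{0,1,\dots\}$ and $\N^+:=\N\setminus\{0\}$. The integer part of $t$ is $[t]$, the closed unit disc is $\Dbar$, and the indicator of a set $E$ is $\chi_E$. Banach spaces may be real or complex. The bounded operators from $Y$ to $U$ form the space $\LL(Y;U)$, and $\LL(Y):=\LL(Y;Y)$. The spectral radius of $G\in\LL(Y)$ is $r(G)$. In the real case, spectral notions refer to the complexification, and ``unitary matrix'' means orthogonal matrix. If $f$ is holomorphic on a disc centered at $0$ of radius greater than $r(G)$, then $f(G)$ is defined by the Taylor series of $f$. For a finite-dimensional normed space $E$, $d(E)$ is its Banach--Mazur distance to the Euclidean space of the same dimension.

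\subsection{Four types of stabilizability}
Let $Y$ and $U$ be Banach spaces, let $A$ be the generator of a $C_0$-semigroup $S(\cdot)$ on $Y$, and let $B\in\LL(U;Y)$. The control system is
\begin{equation}\label{sys}
y'(t)=Ay(t)+Bu(t),\qquad t>0.
\end{equation}
For $T>0$, let $\mathcal F_T$ be the set of bounded, strongly measurable, $T$-periodic functions $F:[0,\infty)\to\LL(Y;U)$. A law $F\in\mathcal F_T$ can act on the current state or on the latest sample. This gives two closed-loop systems, both understood in the mild sense:
\begin{align}
y'(t)&=Ay(t)+BF(t)y(t),\label{cont}\\
y'(t)&=Ay(t)+BF(t)y([t/T]T).\label{disc}
\end{align}
The following terminology comes from \cite{LWY}. The first letter gives the observation mode (continuous or discrete), and the second gives the class of laws (constant or periodic).

\begin{definition}\label{def-four}
The system \eqref{sys} is called
\begin{enumerate}
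\item[(i)] \CC-stabilizable, if \eqref{cont} is exponentially stable for some constant $F$;
\item[(ii)] \CP-stabilizable, if \eqref{cont} is exponentially stable for some $F\in\mathcal F_T$;
\item[(iii)] \DC-stabilizable, if \eqref{disc} is exponentially stable for some constant $F$;
\item[(iv)] \DP-stabilizable, if \eqref{disc} is exponentially stable for some $F\in\mathcal F_T$.
\end{enumerate}
\end{definition}

\begin{remark}
Two facts hold in all Banach spaces.
\begin{itemize}
\item[(a1)] Let $\Phi(t):y(0)\mapsto y(t)$ be the solution operator of \eqref{cont} or \eqref{disc}. It is bounded on $[0,T]$ and satisfies $\Phi(t+nT)=\Phi(t)\Phi(T)^n$. Hence exponential stability is equivalent to $r(\Phi(T))<1$.
\item[(a2)] We always have
\begin{equation}\label{trivial}
\CC\ \Longrightarrow\ \CP\ \Longrightarrow\ \DP\ \Longleftarrow\ \DC.
\end{equation}
For the middle implication, let $\Phi$ belong to \eqref{cont}, and use in \eqref{disc} the periodic extension of $F(t)\Phi(t)$, $0\le t<T$. This leaves $\Phi(T)$ unchanged.
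\end{itemize}
\end{remark}

\subsection{Motivation and aim}
When $Y$ and $U$ are Hilbert spaces, Liu, Wang and Yu \cite[Theorem 1.9]{LWY} proved much more than \eqref{trivial}: for every $T>0$,
\begin{equation}\label{hilbert}
\DC\ \Longrightarrow\ \CC\ \Longleftrightarrow\ \CP\ \Longleftrightarrow\ \DP.
\end{equation}
So sampling never helps, time-periodic laws never do better than the usual ones, and the period of a periodic law is irrelevant.

No inner product appears in Definition \ref{def-four} or in \eqref{hilbert}. Moreover, a controller that sees the whole state at all times has more information than one that sees only samples. One might therefore expect \eqref{hilbert} to extend to Banach spaces, or at least to $L^p$ spaces. Our aim is to show that it does not, to compute the exact size of the failure on a family of examples, and to show that the validity of \eqref{hilbert} characterizes Hilbert spaces.

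\subsection{Main results}
Our counterexamples have $U=Y$ and the form
\begin{equation}\label{model}
y'(t)=(cV-aI)y(t)+V^2u(t),\qquad V\in\LL(Y),\quad a,c>0.
\end{equation}
The first main result determines all four types of stabilizability for a suitable $V$ on $L^p(0,1)$.

\begin{theorem}\label{thm-Lp}
Let $1\le p<\infty$, $p\ne2$, and $Y=U=L^p(0,1)$. There is $V\in\LL(Y)$ such that the following hold for all $a,c,T>0$:
\begin{enumerate}
\item[(i)] The system \eqref{model} is \CC-stabilizable if and only if $c<2a$.
\item[(ii)] It is \CP-stabilizable if and only if it is \DP-stabilizable, and this happens if and only if
\begin{equation}\label{cond1}
cT<2\sinh(aT).
\end{equation}
\item[(iii)] It is \DC-stabilizable if and only if \eqref{cond1} holds and
\begin{equation}\label{cond2}
(c^2-a^2)T^2<4\pi^2.
\end{equation}
\end{enumerate}
\end{theorem}

Since $x^{-1}\sinh x$ increases strictly from $1$ to $\infty$ on $(0,\infty)$, we obtain the following.

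\begin{corollary}\label{cor-main}
Let $Y$ and $V$ be as in Theorem \ref{thm-Lp}.
\begin{enumerate}
\item[(i)] If $c=2a$, then \eqref{model} is \CP- and \DP-stabilizable for every $T>0$, and \DC-stabilizable for every $T<2\pi/(\sqrt3a)$, but it is not \CC-stabilizable.
\item[(ii)] If $c>2a$, then \eqref{model} is \CP- and \DP-stabilizable for all large $T$, and is neither for small $T$.
\end{enumerate}
\end{corollary}

The second main result shows that \eqref{hilbert} cannot be extended to any class of spaces that is stable under $\ell^2$-sums and closed subspaces and contains a space not isomorphic to a Hilbert space.

\begin{theorem}\label{thm-char}
Let $X$ be a Banach space. Let $\mathcal C(X)$ be the class of systems \eqref{sys} in which $Y=U$ is a closed subspace of $\ell^2(X)$ and $A,B\in\LL(Y)$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $X$ is isomorphic to a Hilbert space.
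\item[(ii)] In $\mathcal C(X)$, \DC-stabilizability for some $T>0$ implies \CC-stabilizability.
\item[(iii)] In $\mathcal C(X)$, \DP-stabilizability for all $T>0$ implies \CC-stabilizability.
\item[(iv)] In $\mathcal C(X)$, \CP-stabilizability for all $T>0$ implies \CC-stabilizability.
\item[(v)] In $\mathcal C(X)$, \DP-stabilizability for some $T>0$ implies it for all $T>0$.
\end{enumerate}
\end{theorem}

The examples above do not separate \CP{} from \DP. The last main result does, and so completes the comparison.

\begin{theorem}\label{thm-diagram}
Let $T>0$.
\begin{enumerate}
\item[(i)] There is a system of the form \eqref{model} on a separable real Banach space that is \DC-stabilizable but is not $\mathbf{(CP)}_{T'}$-stabilizable for any $T'>0$.
\item[(ii)] An implication between two of \CC, \CP, \DC, \DP{} holds for all systems \eqref{sys} in real Banach spaces if and only if it follows from \eqref{trivial}.
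\end{enumerate}
\end{theorem}

\begin{remark}
We comment on the method and on the scope of these results.
\begin{itemize}
\item[(b1)] Suppose that only laws $F=f(V)$ were allowed. Then (i) of Theorem \ref{thm-Lp} would ask for a holomorphic function $-a+cz+O(z^2)$ from $\Dbar$ to the open left half-plane, and the threshold $c=2a$ would come from the Schwarz lemma. The main work is to find $V$ for which \emph{no} bounded operator $F$ does better.
\item[(b2)] There is a familiar obstruction in Banach spaces. If $A=0$ and $B$ is onto but has no bounded right inverse, then the system is controllable, yet it has none of the four properties, because $\Phi(T)-I$ always has the form $BG$. This says nothing about \eqref{hilbert}. In Theorem \ref{thm-Lp}, stabilizing controls can always be chosen linearly and boundedly in the initial state, by taking $T$ large in (ii).
\item[(b3)] All generators in our examples are bounded, and the periodic laws that we construct are norm continuous on $[0,T)$. So the examples are unaffected if Bochner measurability is required in $\mathcal F_T$.
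\item[(b4)] We do not decide whether \eqref{hilbert} holds on $\ell^p$ or $L^\infty$, nor whether \DP{} implies \CP{} on $L^p(0,1)$.
\end{itemize}
\end{remark}

\subsection{Related work}
\begin{itemize}
\item The closest work is \cite{LWY}. Its proof of \eqref{hilbert} passes through the characterization of \CC-stabilizability by a weak observability inequality, due to Tr\'elat, Wang and Xu \cite{TWX}. Egidi, Gallaun, Seifert and Tautenhahn \cite{EGST} extended the duality between weak observability and cost-uniform \emph{open-loop} stabilizability to Banach spaces. We are not aware of an earlier counterexample in the literature to any implication in \eqref{hilbert}.

\item In robust control, it is classical that analytic interpolation limits time-invariant controllers \cite{Tan}, and that periodic or sampled controllers can escape such limits \cite{KPT,Kab}. See \cite{ZOS} for a recent comparison of static and dynamic state feedback for pairs of plants, and \cite{GK} for systems over commutative normed algebras. Our use of the Schwarz lemma follows these ideas. In those works the controller is constrained: it sees only an output, serves several plants, or lies in a prescribed algebra. Here there is one plant, its full state is observed, and every bounded operator is admitted.

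\item Our operators are assembled from known objects. For $1<p<\infty$ these are Rosenthal's spaces \cite{Ros70} and the diagonal maps between them used by Johnson and Schechtman \cite{JS08}. For $p=1$ we use convolution by a biased coin, whose hypercontractivity is due to Bonami \cite{Bon} and which Rosenthal \cite{Ros76} brought into Banach space theory. Operator ideals on these spaces are studied in \cite{JPS,JS21,Nas}. What we add is the uniform separation \eqref{rigid} between consecutive powers of one ideal. Theorem \ref{thm-diagram}(i) uses the space constructed by Tarbard \cite{Tar}.
\end{itemize}

\subsection{Organization of this paper}
In Section 2 we isolate the property of $V$ that we need and derive the thresholds from it. In Section 3 we construct such operators and prove the three theorems. Section 4 draws consequences for sampling periods, decay rates, weak observability inequalities, and spaces very close to Hilbert spaces.

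\section{Preliminary}

For $V\in\LL(Y)$ and $k\in\N^+$, let $\II_k=\II_k(V)$ be the linear span of the products
\begin{equation}\label{word}
G_kVG_{k-1}V\cdots G_1VG_0,\qquad G_0,\dots,G_k\in\LL(Y),
\end{equation}
which contain $k$ factors $V$. The sets $\II_k$ form a decreasing sequence of two-sided ideals, and $\II_j\II_k\subset\II_{j+k}$.

\begin{definition}\label{def-rigid}
An operator $V\in\LL(Y)$ is a \emph{shift} if $C_V:=\sup_{k\in\N}\|V^k\|<\infty$ and $Y$ has an unconditional Schauder decomposition $Y=\bigoplus_{j\in\N}Y_j$ with $VY_j\subset Y_{j+1}$. It is \emph{rigid} if there is $\delta>0$ such that
\begin{equation}\label{rigid}
\|V^k-W\|\ge\delta\qquad\text{for all }k\in\N^+\text{ and }W\in\II_{k+1}(V).
\end{equation}
\end{definition}

Both properties are preserved by isomorphisms. For a shift, the coordinate projections $Q_j$ onto $Y_j$ satisfy $Q_0V=0$ and $Q_{j+1}V=VQ_j$. By unconditionality,
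\[
K:=\sup\Big\{\Big\|\sum_j\varepsilon_jQ_j\Big\|:\varepsilon_j\in\{-1,0,1\}\Big\}<\infty,
\]
where the sums converge strongly. This section is devoted to the following result.

\begin{proposition}\label{prop-threshold}
If $V$ is a rigid shift on a Banach space $Y$, then (i)--(iii) of Theorem \ref{thm-Lp} hold for the system \eqref{model}, for all $a,c,T>0$.
\end{proposition}

Its proof rests on two lemmas. The first is a Schwarz lemma that allows perturbations which do not commute with $V$.

\begin{lemma}\label{lem-schwarz}
Let $V$ be rigid and $W\in\II_2$.
\begin{enumerate}
\item[(i)] If $0<\alpha<1$, $\beta>0$ and $r(\alpha I+\beta V+W)<1$, then $\beta<1-\alpha^2$.
\item[(ii)] If $a,c>0$ and the spectrum of $cV-aI+W$ lies in the open left half-plane, then $c<2a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma>0$ and $\Gamma\in\gamma V+\II_2$. Then $\Gamma^k\in\gamma^kV^k+\II_{k+1}$, so $\|\Gamma^k\|\ge\delta\gamma^k$ by \eqref{rigid}. Hence
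\begin{equation}\label{radius}
r(\Gamma)\ge\gamma\qquad\text{whenever }\Gamma\in\gamma V+\II_2.
\end{equation}
Note also that if $G=\lambda I+W_1$ is invertible, with $\lambda\ne0$ and $W_1\in\II_1$, then $G^{-1}=\lambda^{-1}(I-W_1G^{-1})\in\lambda^{-1}I+\II_1$.

For (i), put $M:=\alpha I+\beta V+W$ and $\Gamma:=(M-\alpha I)(I-\alpha M)^{-1}$. The spectral mapping theorem gives $r(\Gamma)<1$, while $\Gamma\in\beta(1-\alpha^2)^{-1}V+\II_2$. For (ii), put $L:=cV-aI+W$ and $\Gamma:=(aI+L)(aI-L)^{-1}$. Again $r(\Gamma)<1$, and now $\Gamma\in\frac{c}{2a}V+\II_2$. In both cases \eqref{radius} gives the conclusion.
\end{proof}

\begin{lemma}\label{lem-onto}
Let $V$ be a rigid shift and $0<|z|\le1$. Then $zI-V$ is not surjective on $Y$ (on its complexification, if $Y$ is real).
\end{lemma}

\begin{proof}
If $(zI-V)y=0$, then $zQ_0y=0$ and $zQ_{j+1}y=VQ_jy$, so $y=0$. Hence, if $zI-V$ were surjective, it would be invertible. Since the resolvent set is open, we could then assume $0<|z|<1$.

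Let $G:=(zI-V)^{-1}$. Solving coordinate by coordinate gives $Q_{j+k}GQ_j=z^{-k-1}V^kQ_j$. For $y\in Y_0+\dots+Y_J$, the average of
\[
\Big(\sum_{j=0}^J\varepsilon_jQ_{j+k}\Big)G\Big(\sum_{j=0}^J\varepsilon_jQ_j\Big)y
\]
over all signs $\varepsilon_j=\pm1$ is therefore $z^{-k-1}V^ky$. Such $y$ are dense, so $\|V^k\|\le K^2\|G\|\,|z|^{k+1}\to0$. This contradicts \eqref{rigid} with $W=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-threshold}]
Here $A=cV-aI$, $B=V^2$ and $r(V)\le1$. The proof has four steps.

\vskip 5pt
\noindent\emph{Step 1. We prove (i).}

Necessity is Lemma \ref{lem-schwarz}(ii) with $W=V^2F$. Conversely, let $b:=c/(2a)<1$ and $F:=-2ab^2(I+bV)^{-1}$. Then
\[
A+BF=-a(I-bV)(I+bV)^{-1}.
\]
This bounded operator has its spectrum in the open left half-plane, so it generates an exponentially stable semigroup.

\vskip 5pt
For the remaining steps, set
\begin{equation}\label{alphagamma}
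\alpha:=e^{-aT},\qquad\gamma:=\frac{cT}{2\sinh(aT)},\qquad\text{so that}\quad(1-\alpha^2)\gamma=cT\alpha.
\end{equation}
Condition \eqref{cond1} says that $\gamma<1$.

\vskip 5pt
\noindent\emph{Step 2. We prove that \DP-stabilizability implies \eqref{cond1}.}

Since $V$ commutes with $A$, the system \eqref{disc} has $\Phi(T)=e^{TA}+V^2G$, where $Gy:=\int_0^Te^{(T-t)A}F(t)y\,dt$ defines a bounded operator. Expanding the exponential gives $\Phi(T)\in\alpha I+cT\alpha V+\II_2$. If $r(\Phi(T))<1$, then Lemma \ref{lem-schwarz}(i) yields $cT\alpha<1-\alpha^2$, that is, $\gamma<1$.

\vskip 5pt
\noindent\emph{Step 3. We prove that \eqref{cond1} implies \CP-stabilizability.}

With continuous observation, $\Phi(t)$ is invertible for every $t$. So we first build a suitable path of invertible operators, and then read off $F$.

Put $\kappa:=\gamma/\alpha$ and fix $n\ge3$ such that $\gamma^{n-1}C_V(1+\kappa K)<1$. For $i\in\mathbb Z/n\mathbb Z$, let $P_i:=\sum_{j\equiv i\ (\mathrm{mod}\ n)}Q_j$. These projections sum to $I$, annihilate each other, and satisfy $P_iV=VP_{i-1}$. Define
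\[
\Gamma_s:=\gamma sV(I+\kappa sVP_0),\qquad s\in[0,1].
\]
Moving factors $V$ to the left, we get
\begin{equation}\label{powers}
\Gamma_s^m=(\gamma s)^mV^m(I+\kappa sVP_{-(m-1)})\cdots(I+\kappa sVP_{-1})(I+\kappa sVP_0).
\end{equation}
For $0\le j<i\le n-2$ we have $VP_{-i}VP_{-j}=V^2P_{-i-1}P_{-j}=0$. Thus all cross terms in \eqref{powers} vanish when $m=n-1$, and
\[
\Gamma_s^{n-1}=(\gamma s)^{n-1}\big(V^{n-1}+\kappa sV^n(I-P_1)\big).
\]
By the choice of $n$, this operator has norm less than $1$. Hence $r(\Gamma_s)<1$.

Next, since $V(I-P_0)VP_0=V^2P_0$,
\[
\alpha I+\Gamma_s=\alpha\big(I+\kappa sV(I-P_0)\big)\big(I+\kappa sVP_0\big).
\]
Both factors are invertible, because $(V(I-P_0))^n=V^n\prod_i(I-P_i)=0$ and $(VP_0)^2=0$. Consequently
\[
M_s:=(\alpha I+\Gamma_s)(I+\alpha\Gamma_s)^{-1}
\]
is invertible, and $r(M_s)<1$ by the spectral mapping theorem. Moreover,
\[
M_s=\alpha I+(1-\alpha^2)\Gamma_s-\alpha(1-\alpha^2)\Gamma_s^2(I+\alpha\Gamma_s)^{-1}.
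\]
By \eqref{alphagamma}, and by \eqref{powers} with $m=2$, this has the form $M_s=\alpha(I+cTsV+V^2G_s)$, where $s\mapsto G_s\in\LL(Y)$ is smooth on $[0,1]$ and $G_0=0$. Now let
\[
Z(t):=e^{-at}\alpha^{-1}M_{t/T}=e^{-at}\big(I+ctV+V^2G_{t/T}\big),\qquad t\in[0,T].
\]
Each $Z(t)$ is invertible, $Z(0)=I$ and $Z(T)=M_1$. Differentiation gives
\[
Z'(t)-AZ(t)=V^2H(t),\qquad H(t):=e^{-at}\Big(\frac{d}{dt}G_{t/T}-c^2tI-cVG_{t/T}\Big).
\]
Set $F(t):=H(t)Z(t)^{-1}$ on $[0,T)$ and extend it periodically. Then $F\in\mathcal F_T$, and $Z$ is the solution operator of \eqref{cont} on $[0,T]$. Since $r(Z(T))<1$, the system is \CP-stabilizable. Steps 2 and 3, together with \eqref{trivial}, prove (ii).

\vskip 5pt
\noindent\emph{Step 4. We prove (iii).}

Consider the entire function
\begin{equation}\label{psi}
\psi(z):=\int_0^Te^{t(cz-a)}\,dt.
\end{equation}
Its zeros are $(a+2\pi\mathrm ij/T)/c$, $j\in\mathbb Z\setminus\{0\}$. So \eqref{cond2} says exactly that $\psi$ has no zero in $\Dbar$. For a constant law $F$, the system \eqref{disc} has
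\begin{equation}\label{monodromy}
\Phi(T)=e^{TA}+\psi(V)V^2F=I+\psi(V)(A+V^2F).
\end{equation}

Suppose that $r(\Phi(T))<1$. Then \eqref{cond1} holds by Step 2. Also $\Phi(T)-I$ is invertible, so $\psi(V)$ is surjective. A zero $z_0\in\Dbar$ of $\psi$ would give $\psi(V)=(z_0I-V)\psi_1(V)$ with $\psi_1$ entire and $z_0\ne0$, contrary to Lemma \ref{lem-onto}. Hence \eqref{cond2} holds.

Conversely, assume \eqref{cond1} and \eqref{cond2}, and put
\begin{equation}\label{mf}
m(z):=\frac{\alpha+\gamma z}{1+\alpha\gamma z},\qquad f(z):=\frac{m(z)-e^{T(cz-a)}}{z^2\psi(z)}.
\end{equation}
By \eqref{alphagamma}, the numerator of $f$ vanishes to order at least two at $0$. Hence there is $r_0>1$, depending only on $a,c,T$, such that $f$ and $m$ are holomorphic and $|m|<1$ on a neighborhood of $\{|z|\le r_0\}$. The Taylor coefficients of $f$ are real. With $F:=f(V)$, formula \eqref{monodromy} gives $\Phi(T)=m(V)$, and so $r(\Phi(T))<1$.
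\end{proof}

\begin{remark}\label{rem-r0}
The last paragraph uses nothing about $V$ except $r(V)\le r_0$.
\end{remark}

\section{Proofs of main theorems}

\subsection{Proof of Theorem \ref{thm-Lp}}
We give two constructions of rigid shifts. In both, each factor $V$ in \eqref{word} improves an exponent, and the operators $G_i$ cannot undo the improvement.

We need some conventions on tuples. If $\nu$ is a seminorm and $x=(x_1,\dots,x_n)$ is a tuple of vectors, let $\nu(x):=(\sum_i\nu(x_i)^2)^{1/2}$. An $n\times n$ scalar matrix $O$ acts by $(Ox)_i:=\sum_jO_{ij}x_j$. Linear operators act on tuples entrywise, and therefore commute with $O$. If $|\cdot|$ comes from an inner product and $O$ is unitary, then $|Ox|=|x|$.

\begin{lemma}\label{lem-construct}
Let $2\le q<\infty$ and $1\le d_m\to\infty$. For each $m\in\N^+$, let $E_m$ be a finite-dimensional space with a Euclidean norm $|\cdot|$ and a second norm $\nu_m$. Assume that, for some tuple $x^m$ in $E_m$ and some unitary matrix $O_m$,
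\begin{equation}\label{data}
\nu_m\le|\cdot|\le d_m\nu_m,\qquad\nu_m(x^m)=\frac1{d_m},\qquad\nu_m(O_mx^m)\ge\frac12.
\end{equation}
Put $t_{m,j}:=d_m^{\,2^{-j}}$. For families $y=(y_{m,j})_{m\in\N^+,\,0\le j\le m}$ with $y_{m,j}\in E_m$, define
\[
|y|:=\Big(\sum_{m,j}|y_{m,j}|^2\Big)^{1/2},\qquad\mu(y):=\Big(\sum_{m,j}t_{m,j}^q\,\nu_m(y_{m,j})^q\Big)^{1/q}.
\]
Let $Y$ be the Banach space of families with $\|y\|:=\max\{|y|,\mu(y)\}<\infty$. Then
\[
(Vy)_{m,0}:=0,\qquad(Vy)_{m,j+1}:=y_{m,j}\quad(0\le j<m)
\]
defines a rigid shift on $Y$.
\end{lemma}

\begin{proof}
Grouping the coordinates according to $j$ gives an unconditional decomposition with $VY_j\subset Y_{j+1}$. Since $t_{m,j}$ is nonincreasing in $j$, we have $\|V\|\le1$. So $V$ is a shift.

Write $\nu_{m,j}:=\nu_m(y_{m,j})$. Since $t_{m,j+1}=t_{m,j}^{1/2}$ and $q\ge2$, the Cauchy--Schwarz inequality gives
\[
\mu(Vy)^q\le\sum_{m,j}(t_{m,j}\nu_{m,j})^{q/2}\nu_{m,j}^{q/2}\le\mu(y)^{q/2}\Big(\sum_{m,j}\nu_{m,j}^q\Big)^{1/2}\le\mu(y)^{q/2}|y|^{q/2}.
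\]
Together with $|Vy|\le|y|$, this shows that
\begin{equation}\label{interp}
\|Vy\|^2\le\|y\|\,|y|,\qquad y\in Y.
\end{equation}
By the Cauchy--Schwarz inequality again, \eqref{interp} also holds for tuples. Hence, for every tuple $x$ in $Y$ and every unitary $O$,
\begin{equation}\label{sqrt}
\|VOx\|^2\le\|Ox\|\,|Ox|=\|Ox\|\,|x|\le\|Ox\|\,\|x\|.
\end{equation}
Let $\|x\|\le1$, and let $W_l=G_lV\cdots VG_0$ with all $\|G_i\|\le1$. Then $\|W_{l-1}x\|\le1$, and \eqref{sqrt} applied to $W_{l-1}x$ gives $\|W_lOx\|\le\|W_{l-1}Ox\|^{1/2}$. By induction, $\|W_lOx\|\le\|Ox\|^{2^{-l}}$. Thus, for each $k\in\N^+$ and $W\in\II_{k+1}$, there is a constant $C(W)$, independent of $x$, of its length and of $O$, such that
\begin{equation}\label{gain}
\|WOx\|\le C(W)\,\|Ox\|^{2^{-k-1}}\qquad\text{whenever }\|x\|\le1.
\end{equation}

Fix such $k$ and $W$, and let $m>k$. Let $x$ be the tuple $x^m$ placed in the coordinate $(m,0)$, and let $O:=O_m$. On this coordinate, the norm of $Y$ equals $d_m\nu_m$. So \eqref{data} gives $\|x\|=1$ and $\|Ox\|\le d_m|Ox|=d_m|x|\le d_m$. By \eqref{gain},
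\[
\|WOx\|\le C(W)\,t_{m,k+1}.
\]
The seminorm $\sigma(y):=\nu_m(y_{m,k})$ satisfies both $\sigma(y)\le|y|$ and $\sigma(y)\le\|y\|/t_{m,k}$. Therefore
\begin{align*}
\frac12\le\sigma(V^kOx)&\le\sigma\big(O(V^k-W)x\big)+\sigma(WOx)\\
&\le|(V^k-W)x|+C(W)\frac{t_{m,k+1}}{t_{m,k}}\le\|V^k-W\|+C(W)\,d_m^{-2^{-k-1}}.
\end{align*}
Letting $m\to\infty$ gives \eqref{rigid} with $\delta=1/2$.
\end{proof}

The second construction handles $p=1$. Let $\Omega:=\{-1,1\}^{\N^+}$ carry the uniform product probability, and fix $\rho\in(0,1)$. Let $\xi_1,\xi_2,\dots$ be independent random signs with mean $\rho$, and put $Rf(\omega):=\mathbb Ef(\omega_1\xi_1,\omega_2\xi_2,\dots)$. Bonami's inequality \cite{Bon} states that
\begin{equation}\label{bonami}
\|Rf\|_{L^q(\Omega)}\le\|f\|_{L^p(\Omega)}\qquad\text{if }1<p<\infty\text{ and }q-1=\rho^{-2}(p-1).
\end{equation}
We give $\Sigma:=\N\times\Omega$ the product of the counting measure and this probability, and we write functions on $\Sigma$ as sequences of functions on $\Omega$.

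\begin{lemma}\label{lem-L1}
The operator $V(f_0,f_1,\dots):=(0,Rf_0,Rf_1,\dots)$ is a rigid shift on $L^1(\Sigma)$.
\end{lemma}

\begin{proof}
The operator $V$ is a positive contraction on $L^1(\Sigma)$ and on $L^\infty(\Sigma)$, and it is a shift for the decomposition by the first variable. Since $\|\cdot\|_{\ell^q}\le\|\cdot\|_{\ell^p}$, it is also a contraction from $L^p(\Sigma)$ to $L^q(\Sigma)$ for $p,q$ as in \eqref{bonami}. Fix $k\in\N^+$, put $p:=1+\rho^{k+1}$, and choose $\theta$ with
\[
\frac p2<\theta<\frac{1+\rho^k}2.
\]

\noindent\emph{Step 1. We define a seminorm that detects $V^k$.}

For $\omega,\eta\in\{-1,1\}^n$, let $h(\omega,\eta)$ be the number of coordinates in which they agree. Let $\chi_{j,\omega}$ be the indicator of the set of points $(j,\zeta)\in\Sigma$ such that $\zeta$ begins with $\omega$. For $W\in\LL(L^1(\Sigma))$, put
\[
W(\omega,\eta):=\int_\Sigma\chi_{k,\eta}\,W\chi_{0,\omega},\qquad
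\tau(W):=\limsup_{n\to\infty}\sum_{h(\omega,\eta)\ge\theta n}|W(\omega,\eta)|.
\]
We have $\sum_{\omega,\eta}|W(\omega,\eta)|\le\sum_\omega\|W\chi_{0,\omega}\|_1$. So $\tau$ is a seminorm, and
\begin{equation}\label{tau}
\tau(W)\le\|W\|;\qquad\tau(W)\le\|W\chi_{\{0\}\times\Omega}\|_1\quad\text{if }W\ge0.
\end{equation}
The numbers $V^k(\omega,\eta)$ form a probability distribution. Under it, $h$ is binomial with parameters $n$ and $(1+\rho^k)/2$. By the law of large numbers, $\tau(V^k)=1$.

We will show that $\tau(W)=0$ for every product $W=G_{k+1}V\cdots VG_0$. Then $\tau$ vanishes on $\II_{k+1}$, and $1=\tau(V^k-W)\le\|V^k-W\|$ for all $W\in\II_{k+1}$. This is \eqref{rigid} with $\delta=1$.

\vskip 5pt
\noindent\emph{Step 2. We treat positive $G_i$ that are also bounded for the $L^\infty$ norm.}

By the Riesz--Thorin theorem, each $G_i$ is bounded for every $L^q$ norm. Apply \eqref{bonami} along the exponents $1+\rho^{k+1-2j}$, $j=0,\dots,k+1$. The first of them is $p$, and the last is its conjugate $p'$. Hence $\|Wf\|_{p'}\le C\|f\|_p$ on $L^1\cap L^\infty$.

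For $s>0$ and $\varepsilon\in\{-1,1\}^n$, let $f_{j,\varepsilon}:=\sum_\omega e^{s\,\varepsilon\cdot\omega}\chi_{j,\omega}$. Then $\|f_{j,\varepsilon}\|_p=\cosh(ps)^{n/p}$, and H\"older's inequality gives
\[
\sum_{\omega,\eta}e^{s\,\varepsilon\cdot(\omega+\eta)}W(\omega,\eta)=\int_\Sigma f_{k,\varepsilon}\,Wf_{0,\varepsilon}\le C\cosh(ps)^{2n/p}.
\]
The average of $e^{s\,\varepsilon\cdot(\omega+\eta)}$ over $\varepsilon$ is $\cosh(2s)^{h(\omega,\eta)}$. Since $W(\omega,\eta)\ge0$, it follows that
\[
\sum_{h(\omega,\eta)\ge\theta n}W(\omega,\eta)\le C\big(\cosh(ps)^{2/p}\cosh(2s)^{-\theta}\big)^n.
\]
The logarithm of the base is $(p-2\theta)s^2+O(s^4)$, which is negative for small $s$. Thus $\tau(W)=0$.

\vskip 5pt
\noindent\emph{Step 3. We treat all positive $G_i$.}

Let $G\ge0$ be bounded on $L^1(\Sigma)$. For $l\in\N^+$, put $\Sigma_l:=\{0,\dots,l\}\times\Omega$ and $g_l:=G\chi_{\Sigma_l}$. Choose $\lambda_l>0$ with $\int_{\{g_l>\lambda_l\}}g_l\le1/l$, and define
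\[
G^{(l)}f:=\chi_{\{g_l\le\lambda_l\}}\,G(\chi_{\Sigma_l}f).
\]
Then $0\le G^{(l)}\le G$ and $\|G^{(l)}f\|_\infty\le\lambda_l\|f\|_\infty$. If $f$ is bounded and supported in $\Sigma_l$, then $\|(G-G^{(l)})f\|_1\le\|f\|_\infty/l$. By density, $G^{(l)}\to G$ strongly.

Let $W^{(l)}$ be obtained from $W$ by replacing each $G_i$ with $G_i^{(l)}$. Then $0\le W^{(l)}\le W$, $W^{(l)}\to W$ strongly, and $\tau(W^{(l)})=0$ by Step 2. By \eqref{tau},
\[
\tau(W)=\tau(W-W^{(l)})\le\|(W-W^{(l)})\chi_{\{0\}\times\Omega}\|_1\longrightarrow0.
\]

\noindent\emph{Step 4. We treat arbitrary $G_i$.}

Every bounded operator $G$ on a real or complex $L^1$ space has a linear modulus $|G|$. This is a bounded positive operator with $|Gf|\le|G|\,|f|$ for all $f$ \cite{CK}. Let $W^\sharp:=|G_{k+1}|V\cdots V|G_0|$. Then $|W(\omega,\eta)|\le W^\sharp(\omega,\eta)$, and so $\tau(W)\le\tau(W^\sharp)=0$ by Step 3.
\end{proof}

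\begin{proof}[Proof of Theorem \ref{thm-Lp}]
By Proposition \ref{prop-threshold}, it is enough to find a rigid shift on $L^p(0,1)$.

\vskip 5pt
\noindent\emph{Step 1. We show that a rigid shift on a complemented subspace suffices.}

Let $Z=Y\oplus Y'$, with inclusion $J:Y\to Z$ and projection $P:Z\to Y$, and let $V$ be a rigid shift on $Y$. Then $\widetilde V:=JVP$ is a shift for the decomposition $Y_0\oplus Y',Y_1,Y_2,\dots$ of $Z$. We have $P\widetilde V^kJ=V^k$ and $P\,\II_{k+1}(\widetilde V)J\subset\II_{k+1}(V)$. So $\widetilde V$ satisfies \eqref{rigid} with $\delta/\|P\|$ in place of $\delta$.

\vskip 5pt
\noindent\emph{Step 2. The case $2<p<\infty$.}

We apply Lemma \ref{lem-construct} with $q=p$. Let $E_m$ be the coordinate space of dimension $n=2^m$, with its standard basis $e_1,\dots,e_n$ and its Euclidean norm. Let $\nu_m$ be the $\ell^p$ norm and $d_m:=n^{1/2-1/p}$. Let $O_m$ be the normalized Walsh--Hadamard matrix, which is symmetric and orthogonal and has entries $\pm n^{-1/2}$. Put
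\[
x^m:=n^{-1/2}O_m(e_1,\dots,e_n).
\]
Each of the $n$ vectors in $x^m$ has all its coordinates equal to $\pm1/n$, so $\nu_m(x^m)=1/d_m$. Also $O_mx^m=n^{-1/2}(e_1,\dots,e_n)$, so $\nu_m(O_mx^m)=1$. Thus \eqref{data} holds, and we obtain a space $Y$ with a rigid shift $V$.

After enumerating the scalar coordinates, the norm of $Y$ is $\max\{\|(y_i)\|_{\ell^2},\|(t_iy_i)\|_{\ell^p}\}$, with weights $t_i\ge1$. The substitution $v_i=t_iy_i$ identifies $Y$ with the sequence space $X_{p,w}$ normed by
\[
\max\{\|(v_i)\|_{\ell^p},\|(w_iv_i)\|_{\ell^2}\},\qquad w_i:=1/t_i.
\]
Rosenthal \cite[Theorem 4]{Ros70} proved that, for $2<p<\infty$ and any weights $w_i\in(0,1]$, the space $X_{p,w}$ is isomorphic to a complemented subspace of $L^p(0,1)$. (The complex case follows by complexification.) Step 1 now applies.

\vskip 5pt
\noindent\emph{Step 3. The case $1<p<2$.}

Take $Y$ and $V$ from Step 2 for the conjugate exponent $p'$. Then $Y$ is reflexive, and $Y^*$ is isomorphic to a complemented subspace of $L^p(0,1)$. The map $G\mapsto G^*$ is an isometry from $\LL(Y)$ onto $\LL(Y^*)$ that reverses products. Hence $V^*$ is rigid and power bounded. By reflexivity, the coordinate functionals form an unconditional basis of $Y^*$. The operator $V^*$ moves the coordinate $(m,j)$ to $(m,j-1)$ and annihilates $(m,0)$. So it is a shift for the decomposition that groups the coordinates according to $m-j$. Step 1 applies again.

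\vskip 5pt
\noindent\emph{Step 4. The case $p=1$.}

The space $L^1(\Sigma)$ is isometric to $L^1(0,1)$, so Lemma \ref{lem-L1} provides the operator.
\end{proof}

\subsection{Proof of Theorem \ref{thm-char}}
We use the following criterion, which goes back to Lindenstrauss and Pe\l czy\'nski \cite{LP}; see \cite[Theorem 2.4]{Pis}. \emph{A Banach space is at Banach--Mazur distance at most $C$ from a Hilbert space if and only if $\|Ox\|\le C\|x\|$ for all finite tuples $x$ in it and all unitary matrices $O$ of the corresponding size.}

\vskip 5pt
\noindent\emph{Step 1. We prove that (i) implies (ii)--(v).}

Under (i), each closed subspace of $\ell^2(X)$ has an equivalent Hilbert norm. Definition \ref{def-four} is insensitive to this change of norm. So \eqref{hilbert} holds in $\mathcal C(X)$ by \cite[Theorem 1.9]{LWY}, and (ii)--(v) follow.

\vskip 5pt
\noindent\emph{Step 2. We prove that (ii)--(v) all fail if (i) fails.}

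By the criterion, $X$ has finite-dimensional subspaces $E_m$ with $d_m:=d(E_m)\to\infty$. Let $\nu_m$ be the norm inherited from $X$, and choose a Euclidean norm on $E_m$ with $\nu_m\le|\cdot|\le d_m\nu_m$. The criterion, applied to $E_m$ with $C=d_m/2$, gives $x^m$ and $O_m$ with $\nu_m(O_mx^m)>\frac12d_m\nu_m(x^m)$. After normalizing $x^m$, we have \eqref{data}.

Lemma \ref{lem-construct} with $q=2$ yields a space $Y$ with a rigid shift. The map
\[
y\longmapsto\big((y_{m,j}),(t_{m,j}y_{m,j})\big),
\]
in which the first component carries the Euclidean norms, embeds $Y$ isomorphically into $\ell^2\oplus\ell^2(X)$. This space embeds into $\ell^2(X)$. Hence some closed subspace of $\ell^2(X)$ carries a rigid shift. By Proposition \ref{prop-threshold}, the conclusions of Corollary \ref{cor-main} hold on it. The choice $c=2a$ contradicts (ii), (iii) and (iv), and any choice $c>2a$ contradicts (v).\qed

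\subsection{Proof of Theorem \ref{thm-diagram}}
Tarbard \cite[Chapter 4]{Tar} constructed \emph{a real Banach space $Y$ whose dual is isomorphic to $\ell^1$ and whose Calkin algebra $\LL(Y)/\mathcal K(Y)$ is isometrically isomorphic to the convolution algebra $\ell^1(\N)$.} Here $\mathcal K(Y)$ is the ideal of compact operators. If $(g_j)$ is the sequence associated with $G\in\LL(Y)$, write $\widehat G(z):=\sum_jg_jz^j$. For each $z\in\Dbar$, the map $G\mapsto\widehat G(z)$ is a contractive unital homomorphism. In particular, $|\widehat G(z)|\le r(G)$.

Put $a:=1/T$ and $c:=2.2/T$. Then $c>2a$. Conditions \eqref{cond1} and \eqref{cond2} hold, since $2.2<2\sinh1$ and $3.84<4\pi^2$. Let $r_0>1$ be the radius chosen after \eqref{mf}.

\vskip 5pt
\noindent\emph{Step 1. We choose $V$ so that \eqref{model} is \DC-stabilizable.}

Take $V_0\in\LL(Y)$ with $\widehat V_0(z)=z$. Its essential spectral radius is $1$. So its spectrum in $\{|z|>r_0\}$ consists of finitely many eigenvalues of finite algebraic multiplicity. This set is invariant under conjugation, and hence its Riesz projection $\Pi$ is a real operator of finite rank. The operator $V:=V_0(I-\Pi)$ satisfies $\widehat V(z)=z$ and $r(V)\le r_0$. By Remark \ref{rem-r0}, the system \eqref{model} is \DC-stabilizable.

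\vskip 5pt
\noindent\emph{Step 2. We complete the proof of (i).}

Suppose that $F\in\mathcal F_{T'}$ makes \eqref{cont} exponentially stable. Since $Y^*$ is separable and has the approximation property, $Y$ and $\mathcal K(Y)$ are separable. The Calkin algebra is separable too, and therefore so is $\LL(Y)$. For each $G\in\LL(Y)$, the function $t\mapsto\|F(t)-G\|$ is a countable supremum of measurable functions. It follows that $F$ is Bochner measurable. Thus
\[
\Phi(t)=I+\int_0^t\big(cV-aI+V^2F(s)\big)\Phi(s)\,ds
\]
holds in $\LL(Y)$. Evaluating at $z\in\Dbar$ gives a scalar linear equation, whose solution satisfies
\[
\widehat{\Phi(T')}(z)=e^{T'g(z)},\qquad g(z):=cz-a+z^2\widehat{F_0}(z),\qquad F_0:=\frac1{T'}\int_0^{T'}F(t)\,dt.
\]
Since $r(\Phi(T'))<1$, we have $\operatorname{Re}g<0$ on $\Dbar$. So $(a+g)/(a-g)$ maps the unit disc holomorphically into itself and vanishes at $0$. Its derivative at $0$ is $c/(2a)>1$, which contradicts the Schwarz lemma.

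\vskip 5pt
\noindent\emph{Step 3. We prove (ii).}

Of the twelve implications between two distinct properties, four follow from \eqref{trivial}. The three that end in \CC{} fail by Corollary \ref{cor-main}(i) with $a=1/T$. The two that lead from \DC{} or \DP{} to \CP{} fail by (i). For the three that end in \DC, take the oscillator
\[
y_1'=\frac{2\pi}Ty_2,\qquad y_2'=-\frac{2\pi}Ty_1+u
\]
(compare \cite[Theorem 4.3]{LWY}). It is stabilized by $u=-y_2$, so it is \CC-, \CP- and \DP-stabilizable. But $S(T)=I$ and $\int_0^TS(t)\,dt=0$, so \eqref{disc} has $\Phi(T)=I$ for every constant $F$.\qed

\section{Applications}

In the first three subsections, $V$ is a rigid shift on $Y$. For instance, one may take $Y=L^p(0,1)$ with $1\le p<\infty$ and $p\ne2$.

\subsection{The set of admissible sampling periods}
Let $\mathcal T$ be the set of $T>0$ for which a given system is \DC-stabilizable. In Hilbert spaces, $T\in\mathcal T$ if and only if there are $N\in\N^+$, $C\ge0$ and $\delta\in(0,1)$ such that
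\begin{equation}\label{weakobs}
\|S(NT)^*\varphi\|^2\le C\sum_{i=1}^N\Big\|\int_{(i-1)T}^{iT}B^*S(t)^*\varphi\,dt\Big\|^2+\delta\|\varphi\|^2,\qquad\varphi\in Y^*;
\end{equation}
see \cite[Theorem 1.6]{LWY}. By subdividing the intervals, we see that $T\in\mathcal T$ then implies $T/n\in\mathcal T$ for all $n\in\N^+$. So, in Hilbert spaces, a nonempty $\mathcal T$ accumulates at $0$. This is no longer true in our setting.

\begin{theorem}
Let $0\le T_-<T_+<\infty$. There are $a,c>0$ such that \eqref{model} has $\mathcal T=(T_-,T_+)$ and is not \CC-stabilizable.
\end{theorem}

\begin{proof}
Let $\lambda(x):=x^{-1}\sinh x$, with $\lambda(0):=1$, and take $c=2a\lambda(x)$ for some $x\ge0$. By Proposition \ref{prop-threshold}, the system is not \CC-stabilizable, and $T\in\mathcal T$ exactly when
\[
x<aT<\frac{2\pi}{\sqrt{4\lambda(x)^2-1}}.
\]
The ratio of the left endpoint to the right one is continuous in $x$, vanishes at $0$, and tends to infinity. Choose $x$ so that it equals $T_-/T_+$. Then choose $a$ so that the right endpoint equals $aT_+$.
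\end{proof}

\subsection{Optimal decay rates}
The growth bound of \eqref{cont} or \eqref{disc} is $T^{-1}\ln r(\Phi(T))$.

\begin{theorem}
For the system \eqref{model}, the infimum of the growth bound of \eqref{cont} over constant laws is $c/2-a$. The infimum over $\mathcal F_T$, for either \eqref{cont} or \eqref{disc}, is $T^{-1}\operatorname{arsinh}(cT/2)-a$.
\end{theorem}

\begin{proof}
Let $\omega>-a$. The substitution $y(t)=e^{\omega t}\tilde y(t)$ replaces $a$ by $a+\omega$. In \eqref{cont} it leaves $F$ unchanged. In \eqref{disc} it multiplies $F(t)$ by $e^{-\omega(t-[t/T]T)}$, which is a bijection of $\mathcal F_T$. By Proposition \ref{prop-threshold}, a growth bound below $\omega$ can be achieved exactly when $c<2(a+\omega)$ in the first case, and exactly when $cT<2\sinh((a+\omega)T)$ in the second. Both critical values of $\omega$ exceed $-a$, so they are the infima.
\end{proof}

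The difference of the two infima tends to infinity with $c$. Hence, given $T>0$ and $\Lambda>0$, we can choose $a$ and $c$ so that \eqref{cont} has growth bound at least $\Lambda$ for every constant law, and less than $-\Lambda$ for some $T$-periodic law.

\subsection{Weak observability inequalities}

\begin{theorem}
If \eqref{cond2} holds, then the system \eqref{model} satisfies \eqref{weakobs} for some $N$, $C$ and $\delta<1$. In particular, for $c>2a$ and small $T$, it satisfies \eqref{weakobs} but has none of the four properties in Definition \ref{def-four}.
\end{theorem}

\begin{proof}
With $\psi$ from \eqref{psi}, the function
\[
f_N(z):=\frac{e^{NT(cz-a)}-e^{-aNT}(1+cNTz)}{z^2\psi(z)}
\]
is holomorphic near $\Dbar$, and $S(NT)=\psi(V)Bf_N(V)+e^{-aNT}(I+cNTV)$. Since $\psi(V)=\int_0^TS(t)\,dt$, taking adjoints gives
\[
\|S(NT)^*\varphi\|^2\le2\|f_N(V)\|^2\Big\|\int_0^TB^*S(t)^*\varphi\,dt\Big\|^2+2e^{-2aNT}(1+cNT\|V\|)^2\|\varphi\|^2.
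\]
The last coefficient is less than $1$ for large $N$. If $c>2a$ and $T$ is small, then \eqref{cond2} holds and \eqref{cond1} fails, so Proposition \ref{prop-threshold} gives the second assertion.
\end{proof}

\subsection{Spaces very close to Hilbert spaces}
By the criterion in Subsection 3.2, a space is isomorphic to a Hilbert space when $d(E)$ is bounded over its finite-dimensional subspaces $E$. No unbounded rate of growth, however slow, is enough for \eqref{hilbert}.

\begin{theorem}
Let $1<b_1\le b_2\le\cdots$ with $b_n\to\infty$. There are a Banach space $Y$ and $V\in\LL(Y)$ such that $d(E)\le b_n$ for every $n$ and every $n$-dimensional subspace $E\subset Y$, and such that (i)--(iii) of Theorem \ref{thm-Lp} hold.
\end{theorem}

\begin{proof}
Choose $N_m$ with $b_{N_m}\ge m+1$. Then choose $n_m$ so large that $s_m:=\ln(m+1)/\ln n_m$ satisfies $s_m\le1/4$ and $N_m^{s_m}\le b_1$. Considering $n<N_m$ and $n\ge N_m$ separately, we get
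\begin{equation}\label{slow}
\min\{n,n_m\}^{s_m}\le b_n\qquad\text{for all }m,n\in\N^+.
\end{equation}
Let $X_m$ be the $n_m$-dimensional $\ell^{p_m}$ space, where $1/p_m=1/2-s_m$, and let $X$ be the $\ell^2$-sum of the $X_m$. Since $d(X_m)=n_m^{s_m}=m+1$, the space $X$ is not isomorphic to a Hilbert space. By Subsection 3.2, some closed subspace $Y$ of $\ell^2(X)$ carries a rigid shift $V$, and Proposition \ref{prop-threshold} applies to it.

An $n$-dimensional subspace $E$ of $Y$ is contained in the $\ell^2$-sum of its coordinate projections. Each of these is a subspace of some $X_m$, of dimension at most $\min\{n,n_m\}$. By Lewis's theorem \cite{Lew}, an $l$-dimensional subspace of an $L^p$ space, $1<p<\infty$, is at distance at most $l^{|1/2-1/p|}$ from a Euclidean space. So, by \eqref{slow}, each projection is at distance at most $b_n$ from a Euclidean space. This bound passes to $\ell^2$-sums and to subspaces, and hence $d(E)\le b_n$.
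\end{proof}

\begin{thebibliography}{99}

\bibitem{Bon} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970), 335--402.

\bibitem{CK} R. V. Chacon and U. Krengel, Linear modulus of a linear operator, \emph{Proc. Amer. Math. Soc.} 15 (1964), 553--559.

\bibitem{EGST} M. Egidi, D. Gallaun, C. Seifert and M. Tautenhahn, Sufficient criteria for stabilization properties in Banach spaces, arXiv:2108.09028.

\bibitem{GK} W. L. Green and E. W. Kamen, Stabilizability of linear systems over a commutative normed algebra with applications to spatially-distributed and parameter-dependent systems, \emph{SIAM J. Control Optim.} 23 (1985), 1--18.

\bibitem{JPS} W. B. Johnson, G. Pisier and G. Schechtman, Ideals in $L(L_1)$, arXiv:1811.06571.

\bibitem{JS08} W. B. Johnson and G. Schechtman, Multiplication operators on $L(L_p)$ and $\ell_p$-strictly singular operators, arXiv:0708.0560.

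\bibitem{JS21} W. B. Johnson and G. Schechtman, The number of closed ideals in $L(L_p)$, arXiv:2003.11414.

\bibitem{Kab} P. T. Kabamba, Control of linear systems using generalized sampled-data hold functions, \emph{IEEE Trans. Automat. Control} 32 (1987), 772--783.

\bibitem{KPT} P. P. Khargonekar, K. Poolla and A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, \emph{IEEE Trans. Automat. Control} 30 (1985), 1088--1096.

\bibitem{Lew} D. R. Lewis, Finite dimensional subspaces of $L_p$, \emph{Studia Math.} 63 (1978), 207--212.

\bibitem{LP} J. Lindenstrauss and A. Pe\l czy\'nski, Absolutely summing operators in $\mathcal L_p$-spaces and their applications, \emph{Studia Math.} 29 (1968), 275--326.

\bibitem{LWY} H. Liu, G. Wang and H. Yu, Stabilizability of linear systems with discrete observation mode, arXiv:2208.12728.

\bibitem{Nas} A. B. Nasseri, Large ideals in $B(L^1(0,1))$, arXiv:2609.18348.

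\bibitem{Pis} G. Pisier, \emph{Factorization of Linear Operators and Geometry of Banach Spaces}, CBMS Regional Conference Series in Mathematics 60, Amer. Math. Soc., 1986.

\bibitem{Ros70} H. P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables, \emph{Israel J. Math.} 8 (1970), 273--303.

\bibitem{Ros76} H. P. Rosenthal, Convolution by a biased coin, in \emph{The Altgeld Book 1975/76}, University of Illinois.

\bibitem{Tan} A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, \emph{Internat. J. Control} 32 (1980), 1--16.

\bibitem{Tar} M. Tarbard, \emph{Operators on Banach Spaces of Bourgain--Delbaen Type}, D.Phil. thesis, University of Oxford, arXiv:1309.7469.

\bibitem{TWX} E. Tr\'elat, G. Wang and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, \emph{Pure Appl. Anal.} 2 (2020), 93--122.

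\bibitem{ZOS} X. Zeng, N. Ozay and M. Sznaier, Benefits of linear dynamic state feedback in co-stabilization, arXiv:2609.23692.

\end{thebibliography}
\end{document}
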